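# A Short Proof of the Efficiency Bounds for the Probability of Necessary and Sufficient Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities of necessary causation (PN) and sufficient causation (PS) measure how far an outcome can be attributed to a cause. Tian and Wu (2024) found their efficient influence functions under strong ignorability together with either monotonicity or conditional independence of the potential outcomes. We give one short proof for both models. In each, the influence function of PN is a complete-data term plus a product of two conditionally independent factors. Taking the mean of this expression under two laws gives an exact formula for the difference quotient of PN. No likelihood is factorized, no regression or ratio is differentiated, and no remainder has to be bounded. The proof allows arbitrary covariates, propensity scores arbitrarily close to zero or one, and laws at which monotonicity binds. The results for a known propensity score, for cross-fitted estimators and for PS are short consequences.

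## 1 Introduction

Causal attribution asks whether an outcome that has been observed was brought about by a given exposure. For example, a court may need to know whether an exposed worker who fell ill would have stayed healthy without the exposure. Pearl (1999) formalized such questions through PN and PS, and Tian and Pearl (2000) studied their identification and bounds.

The main theorem of Tian and Wu (2024, Theorem 1) gives the efficient influence function (EIF) and the efficiency bound of PN in two models. Their proof follows Hahn (1998) and treats the models separately. In each, it derives an identification formula, expands its derivative along a factorized likelihood into six or seven terms, checks four inner products, and verifies membership in the tangent space. Later work treats bounds on PN in randomized experiments (Zhang et al., 2025) and case-control sampling (Sui et al., 2026).

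Several other routes to the theorem are available. Under monotonicity, PN is the average effect on the treated divided by $\mathbb P(Y=1\mid A=1)$, so one can combine Hahn's theorem with the quotient rule. One can also use Newey's (1994) correction for an estimated regression. Both routes leave the differentiation inside the cited result. The derivative rules of Kennedy (2022) and the point-mass calculus of Hines et al. (2022) produce a candidate quickly; Cuellar and Kennedy (2020) use such rules for a related attribution parameter. For general covariates, the candidate then needs a separate verification, usually through a second-order remainder. Closest to our argument, Chen et al. (2026) prove that a Neyman orthogonal estimating function yields an influence function. They assume, among other things, that the target and the nuisance functions are differentiable along a dense class of submodels. All these routes require an identification argument first, and the restriction that monotonicity places on submodels must be handled separately.

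This article makes three contributions. (1) We prove the theorem from one pointwise identity, which covers both models and supplies identification, the candidate and its verification together. Differentiability of PN is a conclusion, and only continuity of one regression function is used. (2) We show that the submodels respecting monotonicity span the whole tangent space, even where the constraint binds. (3) We deduce the companion results on known propensity scores, estimation and PS.

Several ingredients are classical. Augmenting a complete-data estimating function goes back to Robins et al. (1994). A bias that is a product of two errors is the mixed bias property of Robins et al. (2008) and Rotnitzky et al. (2021), whose connection with influence functions is well known. Bounded perturbations of a density are a standard device (van der Vaart, 1998, Chapter 25). The formulas and estimators below are those of Tian and Wu. Our contribution is the proof.

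Section 2 fixes the setting. Section 3 states the identity and the efficiency bounds, Section 4 treats estimation, Section 5 treats PS, and Section 6 concludes. Proofs are in the Appendix. The main theorem needs only the first two of them.

## 2 Setup

### 2.1 Notation

We observe independent copies of $Z=(Y,A,X)\sim\mathbb P$, with a binary outcome $Y$, a binary cause $A$ and covariates $X$. The binary potential outcomes satisfy $Y=AY^1+(1-A)Y^0$. PN and PS are
$$\beta=\mathbb P(Y^0=0\mid A=1,Y=1),\qquad \gamma=\mathbb P(Y^1=1\mid A=0,Y=0).$$
Write
$$e(X)=\mathbb P(A=1\mid X),\qquad \mu_a(X)=\mathbb E[Y\mid X,A=a],\qquad p=\mathbb E[AY].$$
We take $p>0$, as the definition of $\beta$ requires. Tian and Wu denote this constant by $\mu_1$. Here $\mu_0$ and $\mu_1$ are always functions, and we often omit the argument $X$.

### 2.2 Identifiability Assumptions

**Assumption 1 (Strong Ignorability).** $(Y^0,Y^1)\perp\!\!\!\perp A\mid X$ and $0<e(X)<1$.

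**Assumption 2 (Monotonicity).** $Y^0\le Y^1$.

**Assumption 3 (Conditional Independence).** $Y^0\perp\!\!\!\perp Y^1\mid X$.

*Model (a)* consists of the laws of $Z$ that arise under Assumptions 1 and 2. *Model (b)* consists of those that arise under Assumptions 1 and 3. To treat them together, put
$$W=A,\quad w=1\quad\text{in model (a)};\qquad W=AY,\quad w=\mu_1\quad\text{in model (b)},$$
and define
$$r(X)=\frac{\mathbb E[W\mid X]}{1-e(X)}=\frac{e(X)w(X)}{1-e(X)}.$$

### 2.3 Submodels and Efficiency

A *submodel* is a family of laws in the model of the form $d\mathbb P_t=(1+th_t)\,d\mathbb P$, $0\le t<\epsilon$, where the functions $h_t(Z)$ are uniformly bounded and converge pointwise as $t\downarrow0$. Their limit $h$ is the *score*. Proposition 1 below extends the result to submodels that are only differentiable in quadratic mean.

As in van der Vaart (1998, Section 25.3), the *tangent space* is the closed linear span of the scores. It lies in $L_0^2(\mathbb P)$, the space of square-integrable functions with mean zero. The *EIF* is the element $\phi$ of the tangent space such that
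$$\lim_{t\downarrow0}\frac{\beta_t-\beta}{t}=\mathbb E[\phi h]\tag{1}$$
along every submodel. A subscript $t$ marks a quantity computed under $\mathbb P_t$. The *efficiency bound* is the supremum of the Cramér–Rao ratios $(\mathbb E[\phi h])^2/\mathbb E[h^2]$ over nonzero $h$ in the linear span of the scores.

## 3 Proposed Method

### 3.1 A Product Identity

If $Y^0$ were observed, $AY(1-Y^0-b)$ would be an estimating function for $\beta$. To remove the unobserved $Y^0$, we add a multiple of a residual $Y^0-m(X)$. Among the treated, the multiplier $W$ cancels $Y^0$. Among the untreated, $Y^0$ is observed, so any multiplier $-\rho(X)$ will do. The result is
$$\psi(b,m,\rho)=(1-b)AY-Wm(X)-(1-A)\rho(X)\{Y-m(X)\}.\tag{2}$$

**Lemma 1 (Product Identity).** *Let $b$ be a number, let $m$ take values in $[0,1]$, and let $(1-A)\rho(X)$ be integrable. In either model,*
$$\psi(b,m,\rho)=AY(1-Y^0-b)+\{W-(1-A)\rho(X)\}\{Y^0-m(X)\},\tag{3}$$
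*and*
$$\mathbb E[\psi(b,m,\rho)]=p(\beta-b)+\mathbb E[(1-e)(r-\rho)(\mu_0-m)].\tag{4}$$

Lemma 1 contains identification. Taking $(b,m,\rho)=(\beta,\mu_0,0)$ gives
$$\beta=1-\mathbb E[W\mu_0(X)]/p.\tag{5}$$

### 3.2 Efficiency Bounds of PN

**Theorem 1 (Efficiency Bounds; Tian and Wu, 2024, Theorem 1).**

*(a) Under Assumptions 1 and 2, the EIF of $\beta$ is*
$$\phi_\beta=\frac1p\left[(1-\beta)AY-A\mu_0(X)-\frac{(1-A)e(X)}{1-e(X)}\{Y-\mu_0(X)\}\right].$$

*(b) Under Assumptions 1 and 3, the EIF of $\beta$ is*
$$\varphi_\beta=\frac1p\left[\{1-\beta-\mu_0(X)\}AY-\frac{(1-A)e(X)\mu_1(X)}{1-e(X)}\{Y-\mu_0(X)\}\right].$$

*The efficiency bounds are $\mathbb E[\phi_\beta^2]$ and $\mathbb E[\varphi_\beta^2]$. If the displayed function is not square integrable, it still satisfies (1), and the bound is infinite.*

Both functions equal $\psi(\beta,\mu_0,r)/p$, which we denote by $\phi$ from now on. The idea of the proof is to let $\beta$ and $\mu_0$ move along the submodel while keeping $r$ fixed. For $\psi_t=\psi(\beta_t,\mu_{0,t},r)$, the product in (4) vanishes under $\mathbb P_t$ because the regression is correct. It vanishes under $\mathbb P$ because the weight is correct. Subtracting the two means gives the exact formula
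$$\frac{\beta_t-\beta}{t}=\frac{\mathbb E[\psi_th_t]}{p},\tag{6}$$
and it remains to let $t\downarrow0$.

The same argument reaches the widest usual class of submodels. A family with densities $f_t$ is *differentiable in quadratic mean* (DQM) with score $h$ if $(\sqrt{f_t}-\sqrt f)/t\to h\sqrt f/2$ in $L^2$ of the dominating measure, where $f=f_0$.

**Proposition 1 (General Submodels).** *Suppose $\mathbb E[(1-A)r^2]<\infty$, which holds whenever $\mathbb E[1/(1-e)]<\infty$. Then (1) holds along every DQM family in the model.*

Proposition 1 is not used to prove Theorem 1. The scores of Section 2.3 already span a dense subspace of $L_0^2(\mathbb P)$, so no larger class of submodels can have a different EIF.

**Remark 1.** Tian and Wu do not specify their class of regular submodels. Two examples explain the conventions of Section 2.3.

(i) Under Assumption 1 alone, one cannot admit all DQM families. Let $X$ be uniform on $(0,1)$, $e(x)=1-x^2$, $Y^1=1$, and $Y^0=\mathbf 1\{X<t\}$ under $\mathbb P_t$. This family lies in both models. Its score is zero, because $\int(\sqrt{f_t}-\sqrt f)^2=2t^3/3$. Yet $\beta_t=1-3t/2+t^3/2$, so no function satisfies (1) along it.

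(ii) One-sided submodels are needed when monotonicity binds. If $\mu_0=\mu_1=1/2$ in model (a), then $\beta$ takes its minimum value zero. Every two-sided derivative therefore vanishes, although $\phi_\beta\ne0$. In model (b), and in model (a) when $\mu_0<\mu_1$ almost surely, Theorem 1 also holds with two-sided submodels; see the Appendix.

We next suppose that the propensity score is known. Let $c(X)=(1-\beta)\mu_1(X)-w(X)\mu_0(X)$.

**Theorem 2 (Known Propensity Score; Tian and Wu, 2024, Theorem 2 and Proposition 1).** *Suppose $e$ is known and $\mathbb E[\phi^2]<\infty$. In either model, the EIF of $\beta$ is*
$$\tilde\phi=\phi-\{A-e(X)\}c(X)/p,$$
*and the efficiency bound is $\mathbb E[\phi^2]-\mathbb E[e(1-e)c^2]/p^2$.*

Theorem 2 follows from Theorem 1 by one orthogonal projection. The expanded formulas of Tian and Wu for both theorems are obtained by writing $AY=A(Y-\mu_1)+A\mu_1$, splitting $Ac=(A-e)c+ec$, and using (5).

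## 4 Asymptotic Properties

### 4.1 Double Robustness

By (4), the estimating function (2) has mean zero at $b=\beta$ if either $m=\mu_0$ or $\rho=r$. In model (a), it suffices that $\mu_0$ or $e$ be correct. In model (b), it suffices that $\mu_0$ or the pair $(e,\mu_1)$ be correct.

### 4.2 Asymptotic Normality and Efficiency

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of equal folds, and on each fold use functions $\hat e,\hat\mu_0,\hat\mu_1$ fitted on the others. Define $\hat w$ and $\hat r$ by substitution, and put
$$\hat\Psi(b)=\psi(b,\hat\mu_0,\hat r).$$
If $e$ is known, take $\hat e=e$ and subtract $(A-e)\{(1-b)\hat\mu_1-\hat w\hat\mu_0\}$ in this definition. Let $\hat\beta$ solve the linear equation $\mathbb E_n[\hat\Psi(b)]=0$, where $\mathbb E_n$ is the sample mean. This gives the four estimators in equations (2)–(5) of Tian and Wu (2024).

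**Condition 1.** For some $\varepsilon>0$ and every fold:

(a) $\hat\mu_0,\hat\mu_1\in[0,1]$ and $e,\hat e\in[0,1-\varepsilon]$;

(b) $\|\hat e-e\|_2+\|\hat\mu_0-\mu_0\|_2+\|\hat\mu_1-\mu_1\|_2=o_{\mathbb P}(1)$;

(c) $(\|\hat e-e\|_2+\|\hat w-w\|_2)\,\|\hat\mu_0-\mu_0\|_2=o_{\mathbb P}(n^{-1/2})$.

Part (c) follows from the rate condition of Tian and Wu. Parts (a) and (b) are customary but are not listed in their preprint. A bound such as (a) is implicit in their remainder estimate. Some consistency requirement is also necessary: the choice $(\hat e,\hat\mu_0,\hat\mu_1)=(e,0,\mu_1)$ satisfies their rate condition but in general yields a different influence function.

**Theorem 3 (Asymptotic Normality and Efficiency).** *In either model, under Condition 1,*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2),$$
*where $\sigma^2$ is the bound in Theorem 1 if $e$ is unknown and the bound in Theorem 2 if $e$ is known. Moreover, $\mathbb E_n[\hat\Psi(\hat\beta)^2]/(\mathbb E_n[AY])^2$ converges in probability to $\sigma^2$.*

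Theorem 3 gives the limit laws in Theorems 3 and 4 of Tian and Wu (2024). Our variance estimator differs from the one displayed in that preprint, which omits the variability of the denominator. For example, take $Y=A$, $e=1/2$ and exact nuisance estimates. The bound is then zero, whereas their $\hat\sigma_1^2$ tends to one.

## 5 Extension to the Probability of Sufficient Causation

Suppose now that $q=\mathbb P(A=0,Y=0)$ is positive, in place of $p$.

**Theorem 4 (Efficiency Bounds of PS; Tian and Wu, 2024, Theorem 5).**

*(a) Under Assumptions 1 and 2, the EIF of $\gamma$ is*
$$\phi_\gamma=\frac1q\left[(1-A)\{\mu_1-Y-\gamma(1-Y)\}+\frac{A(1-e)}{e}(Y-\mu_1)\right].$$

*(b) Under Assumptions 1 and 3, the EIF of $\gamma$ is*
$$\varphi_\gamma=\frac1q\left[(1-A)(1-Y)(\mu_1-\gamma)+\frac{A(1-e)}{e}(1-\mu_0)(Y-\mu_1)\right].$$

*The efficiency bounds are the second moments of these functions, with the same convention as in Theorem 1 when they are infinite.*

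Theorem 4 is Theorem 1 after the familiar relabelling that exchanges PN and PS. The same relabelling transfers Proposition 1 and Theorems 2 and 3.

## 6 Conclusion

The derivative of PN depends on monotonicity and conditional independence only through two facts: $AYY^0=WY^0$, and $Y^0$ is independent of $(A,W)$ given $X$. They give the product identity, and the product identity gives the exact difference quotient (6). A natural question is which other identifying assumptions, for instance with several causes, admit an observable variable $W$ with these two properties.

## Appendix

### Proof of Lemma 1

We have $AYY^0=WY^0$. In model (a) this holds because $AY=AY^1$ and $Y^1Y^0=Y^0$, and in model (b) it holds by the definition of $W$. Also $(1-A)Y=(1-A)Y^0$. With these two equalities, the right side of (3) expands to (2).

The first term of (3) has mean $p(\beta-b)$ by the definition of $\beta$. The two factors of the second term are independent given $X$. In model (a) this is Assumption 1. In model (b) it holds because $W=AY^1$ and $A,Y^0,Y^1$ are mutually independent given $X$. The conditional means of the factors are $(1-e)(r-\rho)$ and, by Assumption 1, $\mu_0-m$. This gives (4). ∎

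### Proof of Theorem 1

*Step 1: the derivative.* Take a submodel and put $\psi_t=\psi(\beta_t,\mu_{0,t},r)$. Then $|\psi_t|\le1+(1-A)r$. This envelope has mean $1+\mathbb E[W]\le2$ under $\mathbb P$, so it is also integrable under $\mathbb P_t$. Applying (4) first under $\mathbb P_t$ and then under $\mathbb P$ gives
$$0=\mathbb E_t[\psi_t]=\mathbb E[\psi_t]+t\,\mathbb E[\psi_th_t]=p(\beta-\beta_t)+t\,\mathbb E[\psi_th_t].$$
This is (6), and it shows that $\beta_t\to\beta$. By Bayes' rule,
$$\mu_{a,t}(X)=\frac{\mathbb E[Y(1+th_t)\mid X,A=a]}{\mathbb E[1+th_t\mid X,A=a]}\longrightarrow\mu_a(X)\quad\text{uniformly.}\tag{7}$$
Hence $\psi_t\to p\phi$, and dominated convergence in (6) gives (1). Also $\mathbb E[\phi]=0$ by (4).

*Step 2: the tangent space.* Every law of $Z$ with $0<e<1$ and $p>0$ belongs to model (b): given $X$, draw $A,Y^0,Y^1$ independently with means $e,\mu_0,\mu_1$. It belongs to model (a) if in addition $\mu_0\le\mu_1$: set $Y^a=\mathbf 1\{U\le\mu_a(X)\}$, with $U$ uniform on $(0,1)$ and independent of $(A,X)$.

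Let $h(y,a,x)$ be bounded with mean zero. For small $t$, the law $(1+th)\,d\mathbb P$ is equivalent to $\mathbb P$, so it retains $0<e<1$ and $p>0$. Thus $h$ is a score in model (b). It is a score in model (a) if
$$h(1,1,x)\ge h(0,1,x)\quad\text{and}\quad h(0,0,x)\ge h(1,0,x)\quad\text{for all }x,\tag{8}$$
since (7) then gives $\mu_{0,t}\le\mu_0\le\mu_1\le\mu_{1,t}$. For a general $h$, put
$$s=2\sup|h|\cdot\big(\mathbf 1\{Y=A\}-\mathbb P(Y=A)\big).$$
Both $h+s$ and $s$ satisfy (8), so $h$ is a difference of two scores.

In both models, therefore, the scores span all bounded functions with mean zero, and the tangent space is $L_0^2(\mathbb P)$. If $\mathbb E[\phi^2]<\infty$, then $\phi$ is the EIF, and the bound is $\mathbb E[\phi^2]$ by Cauchy–Schwarz and density. Otherwise, let $h$ be $\phi\mathbf 1\{|\phi|\le k\}$ minus its mean. Its Cramér–Rao ratio is at least $\mathbb E[\phi^2\mathbf 1\{|\phi|\le k\}]$, which tends to infinity with $k$. ∎

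### Proof of Proposition 1

Let $\nu$ be the dominating measure and put $\delta_t=(\sqrt{f_t}-\sqrt f)/t$. Then $f_t-f=2t\delta_t\sqrt f+t^2\delta_t^2$, which tends to zero in $L^1(\nu)$. Choose $[0,1]$-valued versions of the regressions and let $u_t=\operatorname{sign}(\mu_0-\mu_{0,t})$. Then
$$\mathbb E[(1-e)|\mu_0-\mu_{0,t}|]=\int(1-A)u_t(X)\{Y-\mu_{0,t}(X)\}(f-f_t)\,d\nu\to0.$$
So $\mu_{0,t}\to\mu_0$ in $\mathbb P$-probability, and $\beta_t\to\beta$ by (5).

Now truncate the weight and put $\psi_t=\psi(\beta_t,\mu_{0,t},\min\{r,1/t\})$. By (4), $\mathbb E_t[\psi_t]=0$ and
$$|\mathbb E[\psi_t]-p(\beta-\beta_t)|\le\mathbb E[(1-A)r\mathbf 1\{r>1/t\}]\le t\,\mathbb E[(1-A)r^2\mathbf 1\{r>1/t\}]=o(t).$$
Subtracting the two means yields
$$p\,\frac{\beta_t-\beta}{t}=2\int\psi_t\sqrt f\,\delta_t\,d\nu+\int t\psi_t\,\delta_t^2\,d\nu+o(1).$$
The envelope $1+(1-A)r$ is square integrable, so $\psi_t\to p\phi$ in $L^2(\mathbb P)$. The first term therefore tends to $p\,\mathbb E[\phi h]$. For $t\le1$ we have $|t\psi_t|\le2$, and $\delta_t^2\to h^2f/4$ in $L^1(\nu)$. The second term is thus $\mathbb E[t\psi_th^2]/4+o(1)$, which tends to zero by dominated convergence. ∎

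### Proof of the Last Claim in Remark 1

Step 1 of the proof of Theorem 1 does not use the sign of $t$. In model (b), neither does Step 2. In model (a), suppose $\mu_0<\mu_1$ almost surely. Given a bounded $h$ with mean zero, let $B_k=\{\mu_1-\mu_0>1/k\}$, and let $h^{(k)}$ be $h\mathbf 1_{B_k}$ minus its mean. By (7), the law $(1+th^{(k)})\,d\mathbb P$ leaves the regressions unchanged outside $B_k$, and changes them by $O(|t|)$ uniformly on $B_k$. It therefore lies in the model for small $t$ of either sign. Since $h^{(k)}\to h$ boundedly and almost surely, the tangent space and the bound are unchanged. ∎

### Proof of Theorem 2

Let $H$ be the closed subspace of $L_0^2(\mathbb P)$ on which $\mathbb E[h\mid A,X]=\mathbb E[h\mid X]$. The orthogonal projection onto $H$ is
$$\Pi h=h-\mathbb E[h\mid A,X]+\mathbb E[h\mid X].$$
By Bayes' rule, a submodel preserves $e$ exactly when $h_t\in H$ for all $t>0$. So all scores of the restricted model lie in $H$.

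Conversely, $\Pi$ preserves boundedness. It also preserves (8), because it changes $h$ by a function of $(A,X)$ alone. It therefore maps the scores constructed in Step 2 to scores of the restricted model. The former span a dense subspace of $L_0^2(\mathbb P)$, so the restricted tangent space is $H$.

By (1), the EIF is $\Pi\phi$. From (2), $\mathbb E[\phi\mid A,X]=Ac/p$, so $\Pi\phi=\phi-(A-e)c/p$. Pythagoras' theorem gives the bound. ∎

### Proof of Theorem 3

Let $\Psi$ be $\hat\Psi(\beta)$ with the true nuisance functions in place of their estimates, so that $\Psi/p$ is the relevant EIF. Put $\Delta=\hat\Psi(\beta)-\Psi$. By Condition 1(a), there is a constant $C$ such that
$$|\Delta|\le C(|\hat e-e|+|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|),\qquad|\hat r-r|\le C(|\hat e-e|+|\hat w-w|).$$

Fix a fold and condition on the other folds. Condition 1(b) gives $\|\Delta\|_2=o_{\mathbb P}(1)$. The term subtracted when $e$ is known has mean zero. In all four cases, therefore, (4) and Condition 1(c) give
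$$|\mathbb E[\Delta]|\le\|\hat r-r\|_2\|\hat\mu_0-\mu_0\|_2=o_{\mathbb P}(n^{-1/2}).$$
Applying the conditional Chebyshev and Markov inequalities in each fold, we obtain $\mathbb E_n[\Delta]=o_{\mathbb P}(n^{-1/2})$ and $\mathbb E_n[\Delta^2]=o_{\mathbb P}(1)$.

Next, $\hat\Psi(b)=\hat\Psi(\beta)-(b-\beta)J$, where $J=AY$ if $e$ is unknown and $J=AY-(A-e)\hat\mu_1$ if $e$ is known. The variable $J$ is bounded and has mean $p$ given the other folds, so $\mathbb E_n[J]\to p$ in probability. Hence
$$\sqrt n(\hat\beta-\beta)=\frac{\sqrt n\,\mathbb E_n[\Psi+\Delta]}{\mathbb E_n[J]}=\sqrt n\,\mathbb E_n[\Psi/p]+o_{\mathbb P}(1),$$
and the central limit theorem applies. Finally, $\hat\Psi(\hat\beta)-\Psi=\Delta-(\hat\beta-\beta)J$ has sample second moment $o_{\mathbb P}(1)$. The law of large numbers then gives consistency of the variance estimator. ∎

### Proof of Theorem 4

Put $A_*=1-A$, $Y_*=1-Y$ and $Y_*^a=1-Y^{1-a}$. This relabelling is its own inverse. It preserves the relation between observed and potential outcomes, and each of Assumptions 1–3. The PN of the relabelled variables is $\gamma$, and $(p,e,\mu_0,\mu_1)$ becomes $(q,\,1-e,\,1-\mu_1,\,1-\mu_0)$. Substituting into Theorem 1 gives both formulas and both bounds. ∎
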